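# The Limits of an Axiomatic Definition of Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias-Castro and Coda define the cluster tree of a piecewise constant density by three axioms, and obtain Hartigan's tree for a continuous density as a limit along approximations in which touching cells are always neighbors. We determine how far this restriction can be relaxed in $\mathbb R^d$, $d\ge2$. If it is removed, the limit is never unique, and we characterize all the limits. For every density, they include trees that separate the parts of any prescribed Voronoi partition. If it is replaced by regularity of the individual cells, the outcome is decided by an integral test: cells with finite boundary area and thickness of order $r\theta(r)$ at scale $r$ force convergence to Hartigan's tree if and only if $\int_0^1\theta(r)^{d-2}\,dr/r=\infty$.

## 1 Introduction

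The usual target of hierarchical clustering at the population level is the tree of Hartigan [8], made of the connected components of the upper level sets of the density. Arias-Castro and Coda [2] justify this choice in two stages. They first consider densities that are constant on each of finitely many cells. For these they ask that a cluster be connected through neighboring cells, that it not divide a cell, and that it be denser than its surroundings. They then approximate a continuous density uniformly, and show that the finest trees obeying these axioms converge to Hartigan's.

The second stage does not use all the functions to which the axioms apply. It only uses those with the *internally connected property*, meaning that any two cells that touch are neighbors. On that subclass the axioms already give Hartigan's tree. The restriction is also strong, since it excludes a histogram on the ordinary square grid. One would like to know whether the conclusion is owed to the axioms or to the restriction.

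We first show that some restriction is indispensable. Theorem 3.3 describes exactly the dendrograms that arise as limits when all approximations are allowed. In the limit, a cluster no longer needs to be denser than its surroundings. One can cut any density along arbitrary hyperplanes, or make the Hartigan tree of any positive continuous function on the circle appear inside a limit tree of the bivariate normal density. The examples use a variant of the Lakes of Wada, which prevents two cells with a common wall from being neighbors.

We then ask how regular the cells must be for Hartigan's tree to be the only limit, with no assumption on how they fit together. Theorem 4.5 gives a sharp answer for cells of finite boundary area. In the plane, nothing more is needed. In dimension $d\ge3$ the cells must also be thick. For example, thickness $r/\log^a(1/r)$ at scale $r$ suffices when $a\le 1/(d-2)$. For every larger $a$, and for every density, the error can remain as large as the maximum of the density.

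### 1.1 Related Work

The closest result is [2, Th 4.2]. It rests on the stability of Hartigan's tree under uniform perturbations, due to Eldridge, Belkin and Wang [5]. We are not aware of earlier work on the limits of the axiomatic trees without the internally connected property. Recent axiomatic work such as [9] concerns finite sets with dissimilarities.

Thomann, Steinwart and Schmid [14] extend a different set of axioms by monotone limits. They observe that the approximating sequences must be restricted, because a uniform density can be approached by densities with a narrow gap. That example does not converge uniformly. Ours do, so that the Hartigan trees of our approximations converge to the expected limit while their axiomatic trees do not.

Three domains with a common boundary go back to Brouwer [4] and to Wada's construction, reported by Yoneyama [17]. Lemma 3.2 adapts that construction. Lakes with quantitative geometric control are built by Pankka and Wu [13]. In the other direction, points common to three boundaries are known to be negligible for harmonic measure [16, 15] and for quasiminimal sets [10]. Proposition 4.6 is a statement of this kind for generalized John domains in the spirit of [6], and we have not seen its integral test elsewhere. Its proof starts from the covering used in Gustin's boxing inequality [7]. Condition (B1) below is an analogue of Sierpiński's property S, which Bing [3] related to partitions.

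### 1.2 Content

Section 2 recalls the axioms. Section 3 characterizes the limits obtained with arbitrary cells, and Section 4 establishes the integral test. Section 5 is a discussion. The two geometric constructions are carried out in Appendices A and B.

## 2 Preliminaries

We work in $\mathbb R^d$ with $d\ge2$. We write $A^\circ$ and $\overline A$ for interior and closure, $B(x,r)$ for an open ball, and $\sigma$ for $(d-1)$-dimensional Hausdorff measure. We use the standard fact that a connected open set stays connected when a relatively closed $\sigma$-null set is removed.

By a *density* we mean a continuous function $f\ge0$ that vanishes at infinity and is not identically zero. Normalization plays no role. The word *region* has its classical meaning: a set lying between a nonempty connected open set and the closure of that open set. A region is connected, has connected interior, and lies in the closure of its interior.

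A *dendrogram* is a family $\mathcal C$ of connected sets, any two of them nested or disjoint, with a height function $h\ge0$ that is nonincreasing for inclusion. Its *merge height* is
$$m(x,y)=\sup\{h(C):C\in\mathcal C,\ x,y\in C\},\qquad \sup\emptyset=0.$$
Two clusters that share a point are nested, so
$$m(x,z)\ge\min\{m(x,y),m(y,z)\}.\tag{2.1}$$
The *merge distortion* $d_M$ between two dendrograms is the uniform distance between their merge heights [5].

The Hartigan tree $\mathcal H_f$ consists of the components of the sets $\{f\ge\lambda\}$, $\lambda>0$, with height $h(C)=\inf_Cf$. Its merge height $m_f(x,y)$ is the supremum of $\inf_Cf$ over connected sets $C$ containing $x$ and $y$.

**Definition 2.1 (Cells and neighbors).** The class $\mathcal F$ consists of the finite sums $g=\sum_i\lambda_i\mathbb I_{A_i}$ whose support has connected interior, where $\lambda_i>0$ and the $A_i$ are disjoint bounded regions, called *cells*. Two cells $A,A'$ are *neighbors* if $\overline A\cup\overline{A'}$ has connected interior. The subclass $\mathcal F_{\rm int}$ is defined by requiring that cells whose closures meet be neighbors.

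The axioms of [2] on a cluster of $g\in\mathcal F$ are as follows.

- **(A1)** Any two of its cells are joined by a chain of neighboring cells inside it.
- **(A2)** It is a union of cells.
- **(A3)** The values on its cells exceed the value on every outside cell that neighbors one of them.

The sets satisfying these axioms form the *finest axiom cluster tree* $\mathcal C_g^*$ [2, Prop 3.3], with height $h(C)=\inf_Cg$. They correspond to the components of the neighbor graph restricted to $\{i:\lambda_i\ge\lambda\}$, for $\lambda>0$. The merge height of $\mathcal C_g^*$ is therefore
$$m_g^*(x,y)=\max\ \min\{\lambda_{i_1},\dots,\lambda_{i_k}\},\tag{2.2}$$
the maximum being over chains of neighbors with $x\in A_{i_1}$ and $y\in A_{i_k}$. It is zero if there is no such chain. In particular, $m_g^*(x,x)=g(x)$.

**Definition 2.2 (Door).** A door between distinct cells $A,A'$ is a point of $\overline A\cap\overline{A'}$ that is interior to $\overline A\cup\overline{A'}$.

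**Lemma 2.3.** *Two distinct cells are neighbors if and only if there is a door between them. A door is not in the closure of any third cell.*

*Proof.* Let $N$ be the interior of $\overline A\cup\overline{A'}$. The set $N\cap\overline A$ lies between $A^\circ$ and its closure, so it is connected, and likewise for $N\cap\overline{A'}$. These two sets are closed in $N$ and cover it. Hence $N$ is connected exactly when they meet. The interior of a third cell misses $\overline A\cup\overline{A'}$, so its closure misses the open set $N$. ∎

## 3 Approximation with Arbitrary Cells

### 3.1 The Set of Limits

We replace $\mathcal F_{\rm int}$ with $\mathcal F$ in the limiting procedure of [2, Def 4.1].

**Definition 3.1 (Axiom limit).** A dendrogram is an axiom limit of a density $f$ if it is the $d_M$-limit of $\mathcal C^*_{g_n}$ for some sequence $g_n\in\mathcal F$ converging uniformly to $f$.

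The merge height $m$ of an axiom limit must satisfy $m(x,x)=f(x)$. Given a merge height with this property, we call a set $S$ *$\epsilon$-small* if
$$m(x,y)\ge f(x)-\epsilon\quad\text{for all }x,y\in S.$$
Since $m(x,y)\le f(y)$, the oscillation of $f$ on an $\epsilon$-small set is at most $\epsilon$. Any set on which $f\le\epsilon$ is $\epsilon$-small.

The next lemma, proved in Appendix A, lets us close every door on the boundary of an open set, except along one flat piece.

**Lemma 3.2.** *Let $V$ be a bounded connected open set, and let $B$ be a ball such that $V\cap B$ is an open half-ball, cut off by a hyperplane $H$. There are disjoint connected open sets $L_1,L_2\subseteq V$, called lakes, such that:*

*(a) $L_1\cup L_2$ is dense in $V$;*

*(b) each lake contains $V\cap B'$ for some ball $B'\subseteq B$ centered on $H$;*

*(c) $\partial V\setminus B\subseteq\overline{L_1}\cap\overline{L_2}$.*

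**Theorem 3.3.** *A dendrogram with merge height $m$ is an axiom limit of a density $f$ if and only if $m(x,x)=f(x)$ for all $x$ and the following hold for every $\epsilon>0$.*

- **(B1)** *$\mathbb R^d$ is a finite union of $\epsilon$-small regions.*
- **(B2)** *If $m(x,y)>\lambda>0$, there are $\epsilon$-small regions $R_1,\dots,R_k\subseteq\{f>\lambda\}$ with $x\in R_1$, $y\in R_k$, and $R_j^\circ\cap R_{j+1}^\circ\neq\emptyset$ for all $j<k$.*

*The approximating functions can be chosen to take distinct values on distinct cells.*

*Proof of necessity.* Take $g\in\mathcal F$ with $\|f-g\|_\infty\le\eta$ and $\|m-m_g^*\|_\infty\le\eta$, where $\eta\le\epsilon/4$. The cells of $g$ are $2\eta$-small and cover $\{f>\eta\}$. The set $\{f\le\eta\}$ is covered by the exterior of a large ball and finitely many balls, on all of which $f\le2\eta$. This gives (B1).

For (B2), also take $\eta<\lambda$ with $m(x,y)>\lambda+2\eta$. By (2.2), a chain of neighbors with values above $\lambda+\eta$ joins $x$ to $y$. We have $f>\lambda$ on the closures of these cells. Let $A,A'$ be consecutive cells and let $p$ be a door between them. By continuity of $f$ at $p$, their values differ by at most $2\eta$, so $A\cup A'$ is $4\eta$-small.

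A small ball around $p$ lies in $\{f>\lambda\}$, and is thus covered by cells. By Lemma 2.3 we may take it inside $A\cup A'$. It meets the interiors of both cells. Inserting these balls in the chain gives (B2). ∎

*Proof of sufficiency.* Fix $\epsilon>0$. We construct $g\in\mathcal F$ with $\|f-g\|_\infty\le13\epsilon$ and $\|m-m_g^*\|_\infty\le14\epsilon$.

*Step 1: Regions.* Let $X$ be an open cube containing $\{f\ge\epsilon/3\}$. Apply (B1) with $\epsilon/3$ and keep the regions that meet $\{f>2\epsilon/3\}$. They lie in $X$. Cover the compact set $\overline X\cap\{f\le2\epsilon/3\}$ by finitely many balls centered in it on which $f<\epsilon$, and intersect these balls with $X$. We have now written $X$ as a union of $\epsilon$-small regions $R_1,\dots,R_n$.

Pick $a_i\in R_i^\circ$. For all $i,j\le n$ with $m(a_i,a_j)>2\epsilon$, apply (B2) to $a_i,a_j$ with $\lambda=m(a_i,a_j)-\epsilon$. The resulting regions lie in $X$. Append them to the list, which becomes $R_1,\dots,R_N$. The open set $O=\bigcup_{i\le N}R_i^\circ$ is dense in $X$.

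*Step 2: Tiles.* A *tile* is a closed dyadic cube that is maximal among those contained in at least one $R_i^\circ$. The tiles are $\epsilon$-small, have disjoint interiors, and cover $O$. If $B(x,2r)\subseteq R_i^\circ$, maximality shows that every tile meeting $B(x,r)$ has diameter at least $r/2$. So the tiling is locally finite in $O$, and each tile meets finitely many others.

Call two tiles *adjacent* if their intersection has dimension $d-1$. Connectedness of a family of tiles refers to this relation. The tiles meeting a connected open set $W\subseteq O$ form a connected family, since $W$ remains connected when the $(d-2)$-dimensional faces are removed.

*Step 3: Groups.* We partition the tiles into finitely many connected families, called *groups*, on each of which $f$ oscillates by at most $12\epsilon$.

Let $\mathcal V_i$ be the connected family of tiles meeting $R_i^\circ$. On its union, $f$ oscillates by at most $3\epsilon$, and so takes values in $[3\epsilon k_i,3\epsilon(k_i+2))$ for some integer $k_i$. Let $\mathcal T_k$ be the union of the $\mathcal V_i$ with $k_i=k$. These families have finitely many components in total, and $\mathcal T_k\cap\mathcal T_{k'}=\emptyset$ when $|k-k'|\ge2$.

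Start one group for each component of an even $\mathcal T_k$. A component of an odd $\mathcal T_k$ that shares no tile with $\mathcal T_{k\pm1}$ also becomes a group. From any other odd component, delete the shared tiles. Each component of what remains is adjacent to a deleted tile, and we add it to the group of one such tile. Every group is then connected and contained in three consecutive $\mathcal T_k$, which gives the bound $12\epsilon$.

Let $\ell(\Gamma)$ be the infimum of $f$ over the tiles of a group $\Gamma$. Applying (2.1) along a chain of tiles gives
$$m(u,v)\ge\ell(\Gamma)-\epsilon\quad\text{whenever $u$ and $v$ lie in tiles of }\Gamma.\tag{3.1}$$

*Step 4: Cells.* In each group choose a finite, nonempty, connected family of *core* tiles, in such a way that two groups containing adjacent tiles also contain adjacent core tiles. When the core is removed from a group, every remaining component is adjacent to the core, so there are finitely many of them.

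Consider one such component, and let $V$ be the interior of the union of its tiles. This set is connected and misses all other tiles. Choose a tile $Q'$ of the component adjacent to a core tile $Q$ of the same group, and a small ball $B\subseteq Q\cup Q'$ centered in the relative interior of $Q\cap Q'$. Lemma 3.2 provides two lakes in $V$.

Let $L_1,\dots,L_M$ list all the lakes and the interiors of all the core tiles. These are disjoint connected open sets, each belonging to one group, and their union is dense in $X$. For $x\in X$, choose $i(x)\le n$ with $x\in R_{i(x)}$. Since $x$ is in the closure of $R_{i(x)}^\circ$, we can choose $b(x)$ with
$$x\in\overline{R_{i(x)}^\circ\cap L_{b(x)}}.$$
We also fix a point $x'\in R_{i(x)}^\circ\cap L_{b(x)}$. The sets $A_b=\{x\in X:b(x)=b\}$ satisfy $L_b\subseteq A_b\subseteq\overline{L_b}$. They are therefore regions that partition $X$, and we take them as cells. We claim that:

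1. Cells of the same group are joined by a chain of neighbors within that group. Two groups containing adjacent tiles have a pair of neighboring cells.
2. If two cells are neighbors, some tile in the group of the first meets some tile in the group of the second.

Adjacent core tiles have a door between them, and by (b) so do a lake and its core tile $Q$. This proves claim 1.

Claim 2 is clear for two core tiles and for two lakes of the same $V$. Suppose that $p$ is a door between a lake of $V$ and a cell $A_b$ with $L_b\cap V=\emptyset$. Then $p\in\partial V$. By Lemma 2.3, $p$ is not in the closure of the other lake of $V$, so (c) gives $p\in B$. Thus $L_b$ meets $B$, which forces $L_b=Q^\circ$. The two cells are then in the same group.

*Step 5: Values.* Give the cells distinct values, those of the group $\Gamma$ lying in $(\ell(\Gamma),\ell(\Gamma)+\epsilon)$. This defines $g\in\mathcal F$ with support $\overline X$. If the cell of $x$ belongs to $\Gamma$, then $|f(x)-f(x')|\le\epsilon$ and $0\le f(x')-\ell(\Gamma)\le12\epsilon$. Outside $X$ we have $f<\epsilon$ and $g=0$. Hence $\|f-g\|_\infty\le13\epsilon$.

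Suppose that $t=m_g^*(x,y)>0$. All groups along an optimal chain in (2.2) have $\ell>t-\epsilon$. By claim 2, (3.1) and (2.1), $m(x',y')\ge t-2\epsilon$. Also $m(x',x)\ge f(x')-\epsilon\ge t-2\epsilon$, and similarly for $y$. Therefore $m\ge m_g^*-2\epsilon$ everywhere.

Conversely, suppose that $t=m(x,y)>14\epsilon$. Then $x,y\in X$. With $i=i(x)$ and $j=i(y)$, (2.1) gives $m(a_i,a_j)\ge t-\epsilon$. Consider $R_i$, $R_j$, and the regions appended for this pair in Step 1. The union $W$ of their interiors is connected, because a region containing $a_i$ has interior points in $R_i^\circ$, and likewise for $a_j$. Moreover, $W$ contains $x'$ and $y'$, and $f\ge t-2\epsilon$ on $W$.

The tiles meeting $W$ form a connected family, and their groups have $\ell\ge t-14\epsilon$. By claim 1, $m_g^*(x,y)\ge t-14\epsilon$. Therefore $m_g^*\ge m-14\epsilon$ everywhere. ∎

### 3.2 Limits Other than Hartigan's Tree

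By (B2), every axiom limit satisfies $m\le m_f$, so it can only split Hartigan's clusters. However, neither condition says that a split has to occur where the density is low.

Call a finite partition $P_1,\dots,P_K$ of $\mathbb R^d$ *tame* if every point of $\overline{P_k}$ has arbitrarily small open neighborhoods $N$ such that $N\cap P_k$ is a region. Partitions into convex sets with nonempty interior are tame. These include the Voronoi partitions produced by K-means, with ties broken by index.

**Corollary 3.4.** *For every density $f$ and every tame partition, the components of the sets $P_k\cap\{f\ge\lambda\}$, with height $\inf_Cf$, form an axiom limit of $f$. In particular, $\mathcal H_f$ is an axiom limit, and there is another one at distance $\max f$ from it.*

*Proof.* Here $m(x,y)$ is the supremum of $\inf_Cf$ over connected sets $C\ni x,y$ contained in a single $P_k$. So $m(x,x)=f(x)$, and a region $N\cap P_k$ is $\epsilon$-small when $N$ is small enough. Compactness, together with the exterior of a large ball, gives (B1).

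If $m(x,y)>\lambda$, take a connected $C\subseteq P_k\cap\{f>\lambda\}$ containing $x$ and $y$, and cover it by such neighborhoods inside $\{f>\lambda\}$. Some finite sequence of them leads from $x$ to $y$ with consecutive members overlapping at a point of $C$. Each overlap contains interior points of $P_k$, which gives (B2).

The trivial partition yields $\mathcal H_f$. Now take two half-spaces whose common boundary contains a maximizer of $f$. Points near the maximizer on opposite sides have $m=0$, while $m_f$ is arbitrarily close to $\max f$. ∎

The distance $\max f$ is the largest possible, since all the merge heights involved lie in $[0,\max f]$.

**Example 3.5.** Let $f$ be the standard normal density in the plane, and let $e$ be any continuous function on the unit circle with values in $(0,f(0))$. Put $P_1=\{x\ne0:f(x)\le e(x/|x|)\}$ and $P_2=\mathbb R^2\setminus P_1$. A radial homeomorphism of the plane maps $P_2$ to a disk, so the partition is tame. The components of $P_1\cap\{f\ge\lambda\}$ correspond to those of $\{e\ge\lambda\}$. Thus the whole branching structure of $e$, which may have infinitely many modes, appears in an axiom limit of the normal density.

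## 4 Approximation with Regular Cells

### 4.1 Locally Linked Cells

For $g\in\mathcal F_{\rm int}$, the cells whose closures contain a given point form a clique in the neighbor graph. What matters is only that they form a connected subgraph.

**Definition 4.1 (Locally linked).** The cells of $g\in\mathcal F$ are locally linked if, for every $x$ in the interior of $\{g>0\}$, the cells whose closures contain $x$ induce a connected subgraph of the neighbor graph.

**Proposition 4.2.** *If the cells of $g$ are locally linked, then for every density $f$,*
$$d_M(\mathcal C_g^*,\mathcal H_f)\le\|f-g\|_\infty.\tag{4.1}$$
*If they are not, (4.1) fails for some density and some choice of values on the same cells.*

*Proof.* Let $\eta=\|f-g\|_\infty$. The closures of the cells in a chain with values at least $t$ form a connected set on which $f\ge t-\eta$. Hence $m_f\ge m_g^*-\eta$.

Now let $C$ be a connected set on which $f\ge t>\eta$. It lies in the open set $\{f>\eta\}\subseteq\{g>0\}$. The cells whose closures meet $C$ have values at least $t-\eta$. Suppose they could be divided into two nonempty families with no neighbors across. The two unions of closures cover $C$, so they would share a point of $C$, and Definition 4.1 would fail at that point. Hence $m_g^*\ge m_f-\eta$.

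For the converse, suppose the condition fails at $x$. Take $B(x,2r)\subseteq\{g>0\}$ meeting only the cells whose closures contain $x$. Give these cells the value 2 and the others the value 1. Choose a density $f$ equal to 3 on $B(x,r)$, between 1 and 3 on $B(x,2r)$, equal to 1 on the rest of the support of $g$, and at most 1 elsewhere. Then $\|f-g\|_\infty\le1$. Two points of $B(x,r)$ in different components of the subgraph have $m_f=3$ and $m_g^*\le1$. ∎

Let $T(g)$ be the closed set of points that lie in the closures of at least three cells.

**Lemma 4.3.** *If $\sigma(T(g))=0$, the cells of $g$ are locally linked.*

*Proof.* Let $B\subseteq\{g>0\}$ be a ball around $x$ that meets only the cells whose closures contain $x$. These closures cover the connected set $B\setminus T(g)$. Each of them meets it, because interior points of a cell are not in $T(g)$. If the cells are divided into two nonempty families, some point of $B\setminus T(g)$ therefore lies in one closure from each family. It lies in no third closure, so it is a door. ∎

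### 4.2 An Integral Test

Let $\theta:(0,\infty)\to(0,1]$ be nondecreasing, and put $\varphi(r)=r\theta(r)$, with $\varphi(0)=0$.

**Definition 4.4 (Thick region).** A bounded region $A$ is $\theta$-thick if there are $c>0$ and $x_0\in A^\circ$ such that every $x\in\overline A$ is joined to $x_0$ by a path whose points $z$ satisfy
$$\operatorname{dist}(z,\mathbb R^d\setminus A)\ge c\,\varphi(|z-x|).\tag{4.2}$$
We denote by $\mathcal F_\theta$ the class of $g\in\mathcal F$ all of whose cells $A$ are $\theta$-thick and satisfy $\sigma(\partial A)<\infty$.

For $\theta\equiv1$ this is the John condition, which holds for bounded convex regions and bounded Lipschitz domains. So $\mathcal F_\theta$ contains positive step functions on a cube divided by a regular grid, and every density is a uniform limit of functions in $\mathcal F_\theta$.

**Theorem 4.5.** *Let*
$$I(\theta)=\int_0^1\theta(r)^{d-2}\,\frac{dr}{r}.$$

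*(i) If $I(\theta)=\infty$, then (4.1) holds for every density $f$ and every $g\in\mathcal F_\theta$. When $d=2$, finite boundary length suffices, without thickness.*

*(ii) If $I(\theta)<\infty$, then every density $f$ is the uniform limit of a sequence $g_n\in\mathcal F_\theta$, with cell diameters tending to zero, such that $d_M(\mathcal C^*_{g_n},\mathcal H_f)\ge\max f$ for all $n$.*

The proof has two ingredients. For the first, the *volume fraction* of a set in a ball is the proportion of the ball that it occupies. Its volume fraction at $x$ is the limit of this proportion in $B(x,r)$ as $r\to0$. We use the following classical facts, in which $U$ is a bounded open set with $\sigma(\partial U)<\infty$, and hence a set of finite perimeter.

- *Federer's theorem* [1, Th 3.61, Prop 3.62]. At $\sigma$-almost every point of $\mathbb R^d$, the volume fraction of $U$ exists and equals $0$, $1/2$ or $1$.
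- *Relative isoperimetric inequality* [1, Ch 3]. If $U$ has volume fraction $1/2$ in $B(y,\rho)$, then $\rho^{d-1}\le C_d\,\sigma(\partial U\cap B(y,\rho))$.
- *Frostman's lemma* [11, Th 8.8]. A compact set $E$ with $\sigma(E)>0$ carries a nonzero finite measure $\mu$ with $\mu(B(y,r))\le r^{d-1}$ for all $y$ and $r$.

**Proposition 4.6.** *Let $U$ be a bounded connected open set with $\sigma(\partial U)<\infty$. If $d\ge3$, assume also that $U$ is $\theta$-thick with $I(\theta)=\infty$. Then the points of $\partial U$ at which $U$ has volume fraction zero form a $\sigma$-null set.*

*Proof.* Suppose not. For $r_0>0$, let $E$ be the compact set of $x\in\partial U$ such that $U$ has volume fraction at most $40^{-d}/4$ in $B(x,r)$ for all $r\le r_0$. If $r_0$ is small enough, $\sigma(E)>0$. Let $\mu$ be a Frostman measure on $E$.

Let $U_0=\{y\in U:\operatorname{dist}(y,E)\le r_0/2\}$. Take $y\in U_0$ and put $s=\operatorname{dist}(y,E)>0$. The ball $B(y,s/20)$ lies in $B(x,2s)$ for some $x\in E$, so $U$ has volume fraction at most $1/4$ in it. In very small balls around $y$ the fraction is 1. Hence it equals $1/2$ at some radius $\rho(y)\le s/20$.

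By the Vitali covering lemma, there are countably many disjoint balls $B(y_i,\rho_i)$ of this kind such that the balls $B_i=B(y_i,5\rho_i)$ cover $U_0$. The isoperimetric inequality gives
$$\sum_i\rho_i^{d-1}<\infty.\tag{4.3}$$
Also, every point of $B_i$ is within $6\rho_i$ of the complement of $U$.

Fix $x_0\in U$, as in Definition 4.4 if $d\ge3$. Let $r_1=\min\{r_0/2,\operatorname{dist}(x_0,\partial U)\}$, and let $\nu$ be the product of $\mu$ and Lebesgue measure on $E\times(0,r_1)$. Define
$$S_i=\big\{(x,r)\in E\times(0,r_1):\ \big|r-|x-y_i|\big|\le5\rho_i\big\}.$$
Since $|x-y_i|\ge20\rho_i$ for $x\in E$, every $(x,r)\in S_i$ satisfies $|x-y_i|<2r$ and $\rho_i\le r$. For each $x$, the admissible $r$ fill an interval of length at most $10\rho_i$. Therefore
$$\nu(S_i\cap\{r<R\})\le10\rho_i(2R)^{d-1},\tag{4.4}$$
and the left side is zero unless $\rho_i<R$.

*The case $d=2$.* For $(x,r)\in E\times(0,r_1)$, the connected set $U$ contains a point $z$ with $|z-x|=r$. This point is in $U_0$, hence in some $B_i$, and then $(x,r)\in S_i$. So for $R<r_1$, (4.4) gives
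$$R\,\mu(E)\le20R\sum_{i:\,\rho_i<R}\rho_i.$$
Dividing by $R$ and letting $R\to0$, we obtain $\mu(E)=0$ from (4.3), a contradiction.

*The case $d\ge3$.* We now choose $z$ on a path from $x$ satisfying (4.2). If $z\in B_i$, then $c\varphi(r)\le6\rho_i$. Thus the smaller sets $S_i'=S_i\cap\{c\varphi(r)\le6\rho_i\}$ still cover $E\times(0,r_1)$.

Let $R_i=\sup\{r\le r_1:c\varphi(r)\le6\rho_i\}$. For $j\ge0$ and $2^{-j-1}R_i\le r<2^{-j}R_i$, the monotonicity of $\theta$ gives
$$\varphi(r)\le2^{-j}\varphi(2^jr)\le2^{-j}\,6\rho_i/c.$$
Since $\theta(r)^{d-2}/r=\varphi(r)^{d-2}/r^{d-1}$, (4.4) yields
$$\int_{S_i'}\frac{\theta(r)^{d-2}}{r}\,d\nu\le\sum_{j\ge0}\frac{(2^{-j}\,6\rho_i/c)^{d-2}}{(2^{-j-1}R_i)^{d-1}}\cdot10\rho_i\,(2^{1-j}R_i)^{d-1}\le C\rho_i^{d-1},$$
where $C$ depends only on $c$ and $d$. Summing over $i$ and using (4.3), we get
$$\mu(E)\int_0^{r_1}\theta(r)^{d-2}\,\frac{dr}r<\infty,$$
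which contradicts $I(\theta)=\infty$. ∎

The second ingredient is a matching construction, given in Appendix B.

**Lemma 4.7.** *Let $d\ge3$. The cube $(0,1)^d$ contains two disjoint $\theta$-thick open regions whose union is dense in it and whose closures both contain the bottom facet $[0,1]^{d-1}\times\{0\}$. If $I(\theta)<\infty$, their boundaries have finite $\sigma$-measure.*

*Proof of Theorem 4.5.* (i) Apply Federer's theorem and Proposition 4.6 to the interior of each cell. At $\sigma$-almost every $x$, each cell whose closure contains $x$ has an interior with volume fraction at least $1/2$ at $x$. The interiors are disjoint, so there are at most two such cells. Hence $\sigma(T(g))=0$, and we conclude by Lemma 4.3 and Proposition 4.2.

(ii) Necessarily $d\ge3$. By translation, assume that $f$ is maximal at the origin. Partition $[-n,n)^d$ into half-open cubes of side $1/n$. Split each cube whose bottom facet lies in $\{x_d=0\}$ into two cells, using a scaled copy of Lemma 4.7 and assigning each leftover point to a piece whose closure contains it. Shrinking a region preserves (4.2) with the same constant, because $\theta$ is nondecreasing.

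Give the cells distinct positive values, each within $1/n$ of a value of $f$ on the cell. The resulting $g_n\in\mathcal F_\theta$ converge uniformly to $f$.

A point in the closures of a cell below the hyperplane and a cell above it lies on the bottom facet of a split cube. It is therefore in three closures, and is not a door. So $m^*_{g_n}(x,y)=0$ whenever $x_d<0<y_d$. On the other hand, $m_f(x,y)\to\max f$ as $x,y\to0$. ∎

**Remark 4.8.** Let $d\ge3$. If $\theta(r)=\log^{-a}(1/r)$ near zero, the threshold is $a=1/(d-2)$. Thickness $\varphi(r)=r^s$ is insufficient for every $s>1$. The assumption of finite area cannot be dropped either: Lemma 4.7 with $\theta\equiv1$ gives the failure in (ii) with cells that satisfy the John condition.

## 5 Discussion

### 5.1 Other Readings of the Axioms

We have used the first axiom in the form (A1), which is the one used in [2] to prove that a finest tree exists. It is described there informally as requiring clusters to have connected interior. Adopting that wording does not remove the difficulty.

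To see this, take three cubes in a row, and split the middle one by Lemma 3.2, with $B$ a small ball centered on a free facet. No two cells from different cubes are neighbors. The union of the first two cubes and the union of the last two both have connected interior, and both satisfy (A2) and (A3). They overlap without being nested, so under this reading there is no finest tree.

One can instead declare all touching cells to be neighbors, as considered in [2, Rem 3.6]. The proof of (4.1) then applies to all of $\mathcal F$, but a single point of contact is enough to join two clusters.

### 5.2 Practical Implications

Theorem 4.5(i) applies to all bounded convex cells. Histograms on grids, triangulations and truncated Voronoi diagrams therefore satisfy (4.1), and any uniform error bound for such an estimator in $\mathcal F$ transfers to its finest axiom cluster tree.

In particular, no special grid is needed. This is useful because the shifted grid of [2, App B] is not internally connected when $d=3$: the unit cubes with lower corners $(0,0,0)$ and $(1,\frac12,1)$ meet only along a segment. By Theorem 4.5(i), this does not affect convergence to Hartigan's tree.

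### 5.3 Extensions

When $I(\theta)<\infty$, we have shown that convergence to Hartigan's tree fails, but we have not determined which of the limits in Theorem 3.3 can be reached within $\mathcal F_\theta$. We have also not considered discontinuous limits $f$.

## References

1. L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.
2. E. Arias-Castro and E. Coda. An axiomatic definition of hierarchical clustering. arXiv:2407.03574, 2024. Numbering refers to this version.
3. R. H. Bing. Partitioning a set. *Bull. Amer. Math. Soc.* 55, 1949.
4. L. E. J. Brouwer. Zur Analysis Situs. *Math. Ann.* 68, 1910.
5. J. Eldridge, M. Belkin and Y. Wang. Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. *Conference on Learning Theory*, 2015.
6. C.-Y. Guo and P. Koskela. Generalized John disks. *Cent. Eur. J. Math.* 12, 2014.
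7. W. Gustin. Boxing inequalities. *J. Math. Mech.* 9, 1960.
8. J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.
9. D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.
10. C. Labourie and Y. Teplitskaya. Optimal regularity for quasiminimal sets of codimension one in $\mathbb R^2$ and $\mathbb R^3$. arXiv:2411.07210, 2024.
11. P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
12. J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.
13. P. Pankka and J.-M. Wu. On Lakes of Wada. arXiv:2601.02266, 2026.
14. P. Thomann, I. Steinwart and N. Schmid. Towards an axiomatic approach to hierarchical clustering of measures. *J. Mach. Learn. Res.* 16, 2015.
15. X. Tolsa and A. Volberg. On Tsirelson's theorem about triple points for harmonic measure. arXiv:1608.04022, 2016.
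16. B. Tsirelson. Triple points: from non-Brownian filtrations to harmonic measures. *Geom. Funct. Anal.* 7, 1997.
17. K. Yoneyama. Theory of continuous set of points. *Tôhoku Math. J.* 12, 1917.

## Appendix A: Lakes

We use the homogeneity of connected open sets [12, §4]: any point of such a set $G$ can be moved to any other by a homeomorphism that is the identity outside a compact subset of $G$.

*Proof of Lemma 3.2.* Choose $p_1,p_2\in H$ and $r>0$ such that the closed balls $\overline{B(p_j,r)}$ are disjoint and contained in $B$. Let $0<r_1<r_2<\cdots<r$, and put
$$D_j^n=V\cap\overline{B(p_j,r_n)},\qquad G_n=V\setminus(D_1^n\cup D_2^n).$$
The open set $G_n$ is connected. Indeed, a point of $G_n\cap B(p_j,r)$ can be joined radially to the hemisphere $V\cap\partial B(p_j,r)$. This hemisphere is connected, so a path in $V$ that crosses $B(p_j,r)$ can be rerouted along it.

Enumerate as $(B_n,j_n)$ all pairs made of a ball with rational center and radius and an index in $\{1,2\}$. We define homeomorphisms $h_n$ of $V$, each equal to the identity outside a compact subset of $V$, starting with $h_1=\mathrm{id}$.

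If $B_n$ misses $h_n(G_n)$, let $h_{n+1}=h_n$. Otherwise, choose $q\in G_n\cap B(p_{j_n},r_{n+1})$ and a homeomorphism $\psi$, compactly supported in $h_n(G_n)$, that moves $h_n(q)$ into $B_n$. Let $h_{n+1}=\psi\circ h_n$.

In both cases $h_{n+1}=h_n$ on $D_1^n\cup D_2^n$. Consequently
$$L_j=\bigcup_n h_n\big(V\cap B(p_j,r_n)\big)$$
is an increasing union of connected open sets, the sets $L_1$ and $L_2$ are disjoint, and $h_n(D_j^n)\subseteq L_j$. The term $n=1$ gives (b).

If $B_n$ meets $h_n(G_n)$, then it meets $L_{j_n}$ by construction. If not, then $B_n\cap V\subseteq L_1\cup L_2$. This gives (a).

Finally, let $x\in\partial V\setminus B$ and suppose that $x\in B_n$. The points of $V$ close enough to $x$ belong to $G_n$ and are fixed by $h_n$. So $B_n$ meets $h_n(G_n)$, and hence $L_{j_n}$. Every rational ball containing $x$ thus meets both lakes, which gives (c). ∎

## Appendix B: Thick Regions with a Common Facet

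*Proof of Lemma 4.7.* To each closed dyadic cube $D\subseteq[0,1]^{d-1}$ of side $\ell=2^{-k}$, $k\ge0$, associate the box $S=D\times[\ell/2,\ell]$, said to be of level $k$. These boxes tile $[0,1]^{d-1}\times(0,1]$. For $k\ge1$, the *parent* of $S$ is $D'\times[\ell,2\ell]$, where $D'$ is the dyadic parent of $D$. Put
$$\omega_k=\theta\big(2\sqrt d\,2^{-k}\big)/8.$$
Identify $S$ with $[0,1]^d$ by rescaling each coordinate, and divide it into two parts.

- The *frame* consists of the points with at least $d-1$ coordinates in $[0,\omega_k]\cup[1-\omega_k,1]$. It is a union of $d2^{d-1}$ *bars*, one along each edge of $S$. Each bar joins two *corner blocks*, in which all $d$ coordinates lie in that set. The *axis* of a bar joins the centers of its two corner blocks.
- The *bulk* consists of the points with at least two coordinates in $[\omega_k,1-\omega_k]$. It is a union of boxes that all contain $[\frac18,\frac78]^d$. Because $d\ge3$, it contains the column $[\frac18,\frac78]^{d-1}\times[0,1]$.

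The two parts cover $S$ and overlap in a set of zero volume. Let $U_1$ be the interior of the union of all frames, and $U_2$ the interior of the union of all bulks. They are disjoint and their union is dense in the cube. The closure of $U_1$ consists of the frames and the bottom facet, and that of $U_2$ of the bulks and the bottom facet.

*Area.* Both boundaries lie in the union of $\partial[0,1]^d$ and the boundaries of the bars. A bar of level $k$ has boundary area at most $C_d\,\ell^{d-1}\omega_k^{d-2}$, and there are $\ell^{-(d-1)}$ boxes of that level. The total area is therefore finite if $\sum_k\omega_k^{d-2}<\infty$. By monotonicity of $\theta$, this is equivalent to $I(\theta)<\infty$.

*Thickness.* We construct the paths in (4.2), which also shows that $U_1$ and $U_2$ are connected. By *depth* we mean the distance to the complement of the set under consideration.

A point $x$ of a bar lies in a translate of a corner block that is contained in the bar and centered on its axis. We first move straight to that center. From a point $x$ of a bulk, we first move straight to the center of $S$. In both cases the segment leads to the center of a box of bounded aspect ratio contained in the frame or the bulk. So the depth at a point $z$ of the segment is at least $c_d|z-x|\ge c_d\,\varphi(|z-x|)$.

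Next we pass from a box $S$ of level $k\ge1$ to its parent.

- In $U_1$, follow the axes to the center of the corner block at the vertex that $S$ shares with its parent. Since $\omega_k\le\omega_{k-1}$, the top face of this block lies in the bottom face of the parent's block at the same vertex. Move vertically to the height of the center of the latter block, then horizontally to that center. The depth is at least $\omega_k\ell/4$ throughout.
- In $U_2$, move vertically from the center of $S$ to the height of the center of the parent, then horizontally to that center. In the parent's coordinates, the horizontal coordinates of this path lie in $[\frac14,\frac34]$. The columns of the two boxes show that the depth is at least $\ell/4$ throughout.

We repeat this until we reach the box of level 0. In $U_2$ we are then at its center. In $U_1$ we continue along the axes to the center of a fixed corner block. On this last portion the depth is at least $\omega_0/4$, while $\varphi(|z-x|)\le8\sqrt d\,\omega_0$.

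During the passage from level $k$ to level $k-1$, the starting point $x$ and the current point $z$ both lie in $D'\times[0,2\ell]$. Hence
$$\varphi(|z-x|)\le\varphi(2\sqrt d\,\ell)=16\sqrt d\,\omega_k\ell,$$
and (4.2) holds with a constant depending only on $d$.

Finally, if $x$ is on the bottom facet, choose nested dyadic cubes of all levels that contain it, and concatenate the corresponding passages. The resulting path extends continuously to $x$ and satisfies the same bound. ∎
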